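# A note on the limits of eigenvector error bounds obtained by linearization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nakatsukasa and Tisseur, and later Pérez, bounded the error in a computed eigenvector of a matrix polynomial by its residual divided by a separation taken from the generalized Schur form of a linearization. We determine how small such bounds can be made when the linearization may increase the normwise eigenvalue condition numbers by a factor of at most $r$. For every $n\times n$ polynomial of degree $d$ with $dn\ge 2$ distinct finite eigenvalues, and every $r\ge 4d$, we give a formula for the best first-order constant at the worst eigenpair, exact up to a factor $O((dn)^{3/2})$. The lower bound holds for linearizations of any size from which all eigenvectors are recovered linearly. The upper bound comes from a strong linearization built from the spectral data, with a matrix-valued one-sided factorization. For an explicit family of fixed size and degree, with bounded eigenvector condition numbers and eigenvalue condition numbers $\kappa\to\infty$, the best constant is of order $\sqrt{\kappa/r}$ for $1\le r\le\kappa$. On this family, block Kronecker linearizations give a constant of order at least $\kappa/r$.

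**Key words.** polynomial eigenvalue problem, eigenvector, error bound, separation, condition number, linearization

## 1. Introduction

Consider a regular matrix polynomial
$$P(\lambda)=\lambda^dA_d+\cdots+\lambda A_1+A_0,\qquad A_i\in\mathbb C^{n\times n}.\tag{1.1}$$
The *polynomial eigenvalue problem* asks for its eigenpairs $(\lambda_j,x_j)$, which satisfy $P(\lambda_j)x_j=0$ and $x_j\neq0$. It is usually solved by computing a generalized Schur form of a *linearization* $L(\lambda)=A-\lambda B$, a larger pencil with the same eigenvalues.

The Schur form also certifies the eigenvectors. If $(\mu,\widetilde x)$ approximates $(\lambda_j,x_j)$ and $\|\widetilde x\|_2=1$, then
$$\sin\angle(x_j,\widetilde x)\le c(\mu)\,\frac{\|P(\mu)\widetilde x\|_2}{\operatorname{sep}_j(\mu)}.\tag{1.2}$$
Here $c(\mu)$ is an explicit weight, and $\operatorname{sep}_j(\mu)$ is the smallest singular value at $\mu$ of the pencil that remains after deflating $\lambda_j$ from $L(\lambda)$. Nakatsukasa and Tisseur [7] proved such bounds for linearizations with Vandermonde-like eigenvectors. Pérez [8] extended them to all linearizations having a one-sided factorization with an identity block, among them the block Kronecker linearizations of [3]. In his experiments on random polynomials, the bounds were within an order of magnitude of the errors for each linearization tried.

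The right-hand side of (1.2) depends on $L(\lambda)$ and the left-hand side does not. We ask how far the bound can be improved by the choice of $L(\lambda)$. Since the same Schur form delivers the eigenvalues, we require that their condition numbers for $L(\lambda)$ be at most $r$ times those for $P(\lambda)$. This ratio has been analyzed for the space $\mathbb{DL}(P)$ in [6] and for block Kronecker pencils in [9]. Linearizations adapted to the spectrum have been proposed to improve eigenvalue conditioning [1] and, recently, backward errors [10]. We know of no earlier work on the trade-off between this ratio and (1.2).

Assume that $P(\lambda)$ has $N=dn\ge2$ distinct finite eigenvalues. Let $\kappa_j$ be the condition number of $\lambda_j$, and let $\chi$ be the largest eigenvector condition number. Put $\theta_{jk}=\sin\angle(x_j,x_k)$, and let $\delta_{jk}$ be the distance between $\lambda_j$ and $\lambda_k$ in a variant of the chordal metric. Section 2 gives the precise definitions. Our results are expressed through
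$$\Gamma_r:=\max_{j\ne k}\ \frac1{\delta_{jk}}\left(\frac{\kappa_j}{r}\,\max\Big\{\theta_{jk},\frac1{r\kappa_k}\Big\}\right)^{1/2}.\tag{1.3}$$
Let $K(L)$ be the factor multiplying the backward error in (1.2), in the limit $\mu\to\lambda_j$ and for the worst $j$. We prove that, for $r\ge4d$,
$$\tfrac13(\chi+\Gamma_r)\ \le\ \inf_L K(L)\ \le\ 91N^{3/2}(\chi+\Gamma_r).\tag{1.4}$$
The infimum is over the admissible linearizations of Definition 2.2, of any size, that respect the factor $r$. Their bounds include the Frobenius bound of [7] and the block Kronecker bounds of [8].

Any residual bound must contain the term $\chi$. The term $\Gamma_r$ is the cost of using one well-conditioned pencil for the whole spectrum, and it can dominate. We give $2\times2$ polynomials with $\chi<8$ and eigenvalue gaps of at least $4/d^2$ for which $K(L)\ge(2d-1)^{d/2}/(4d\sqrt r)$. On the other hand, (1.3) contains only the square root of $\kappa_j$. On a related family, this makes the optimal linearization better than every block Kronecker linearization by an unbounded factor.

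Our optimal linearization is built from the eigenpairs of $P(\lambda)$. It shows that the lower bound is essentially sharp, and it is not proposed as an algorithm. We do not know whether the factor $N^{3/2}$ can be removed.

Section 2 collects the definitions. Section 3 proves an inequality for arbitrary pencils, from which Section 4 deduces the lower bound. Section 5 constructs the matching linearization, and Section 6 presents the examples.

We write $e_i$ for a coordinate vector and $\operatorname{dist}(y,q)$ for the Euclidean distance from $y$ to $\operatorname{span}\{q\}$. We put $\Lambda_k(\lambda)=[\lambda^k,\dots,\lambda,1]^T$, $\|P\|=\sum_i\|A_i\|_2$ and $\|L\|=\|A\|_2+\|B\|_2$.

## 2. Preliminaries

Throughout the paper, **$P(\lambda)$ has $N=dn\ge2$ distinct finite eigenvalues and is scaled so that $\|P\|=1$.** In particular, $A_d$ is nonsingular. The eigenvectors $x_j$ are unit vectors, and
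$$\Pi_j:=I_n-x_jx_j^*,\qquad m_j:=\max\{1,|\lambda_j|\},\qquad \delta_{jk}:=\frac{|\lambda_j-\lambda_k|}{m_jm_k}\le2 .$$

### 2.1. Condition numbers of matrix polynomials

Homogeneous variables let us treat large and small eigenvalues together. For $\zeta=(\alpha,\beta)$, write $P[\zeta]=\sum_i\alpha^i\beta^{d-i}A_i$ and $L[\zeta]=\beta A-\alpha B$. Define
$$(\xi_j,\xi_j'):=\begin{cases}\big((\lambda_j,1),\,(1,0)\big)&\text{if }|\lambda_j|\le1,\\ \big((1,1/\lambda_j),\,(0,1)\big)&\text{if }|\lambda_j|>1,\end{cases}$$
and let $\phi_j,\ell_j$ be the linear forms determined by $\zeta=\phi_j(\zeta)\xi_j+\ell_j(\zeta)\xi_j'$. Direct substitution gives, for all $j$ and $k$,
$$|\ell_j(\xi_k)|=\delta_{jk},\qquad |\ell_j(\xi_k')|,\ |\phi_j(\xi_k)|,\ |\phi_j(\xi_k')|\le1,\qquad \|L[\xi_k']\|_2\le\|L\|.\tag{2.1}$$

Since $\lambda_j$ is simple, there is a Laurent expansion
$$P[\xi_j+t\xi_j']^{-1}=\frac{x_ju_j^*}{t}+S_j+O(t).\tag{2.2}$$
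We set
$$\kappa_j:=\|u_j\|_2,\qquad \chi_j:=\|\Pi_jS_j\|_2,\qquad \chi:=\max_j\chi_j .$$
The number $\kappa_j$ is the absolute condition number of $\lambda_j$, or of $1/\lambda_j$ if $|\lambda_j|>1$, for perturbations measured by $\|\Delta P\|$; compare [2, 12].

To interpret $\chi_j$, notice that $\sin\angle(x_j,\widetilde x)=\|\Pi_j\widetilde x\|_2$ for unit $\widetilde x$. If $\mu$ is not an eigenvalue, the largest ratio of this error to $\|P(\mu)\widetilde x\|_2$ is therefore $\|\Pi_jP(\mu)^{-1}\|_2$. This tends to $\chi_j/m_j^d$ as $\mu\to\lambda_j$. So $\chi_j$ is the best first-order constant relating the eigenvector error to the backward error $\|P(\mu)\widetilde x\|_2/\max\{1,|\mu|\}^d$.

In Section 5 we will need to control the remaining component of $S_j$.

**Lemma 2.1.** *Let $\delta_j=\min_{k\ne j}\delta_{jk}$. Then $\kappa_j\ge1/d$ and $\|x_j^*S_j\|_2\le N\kappa_j(\chi_j+1/\delta_j)$.*

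*Proof.* We drop the index $j$ from $x_j,u_j,S_j,\Pi_j$. Write $P[\xi_j+t\xi_j']=P_0+tP_1+t^2P_2+\cdots$, where $\|P_1\|_2\le d$, and put $c=u^*P_2x$. Multiply this series by (2.2) in both orders and compare coefficients. Using $P_0x=0$ and $u^*P_0=0$, we obtain
$$u^*P_1x=1,\qquad u^*P_1S=-cu^*,\qquad SP_1x=-cx .$$
The first identity gives $\kappa_j\ge1/d$. The first two give $x^*S=-cu^*-u^*P_1\Pi S$, so $\|x^*S\|_2\le\kappa_j(|c|+d\chi_j)$.

The determinant of $P[\zeta]$ is a constant times $\prod_i\ell_i(\zeta)$. We compute the constant term of the logarithmic derivative of $\det P[\xi_j+t\xi_j']$ from this product and from Jacobi's formula:
$$\sum_{i\ne j}\frac{\ell_i(\xi_j')}{\ell_i(\xi_j)}=\operatorname{tr}(2xu^*P_2+SP_1)=c+\operatorname{tr}(\Pi SP_1).$$
Since $\Pi$ has rank $n-1$, it follows that $|c|\le N/\delta_j+(n-1)d\chi_j$. This proves the lemma. ∎

### 2.2. Linearizations and the separation

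A *linearization* of $P(\lambda)$ is a square pencil, of any size, that is unimodularly equivalent to $\operatorname{diag}(P(\lambda),I)$. Each $\lambda_j$ is then a simple eigenvalue of it. Under our assumptions, any regular $N\times N$ pencil with eigenvalues $\lambda_1,\dots,\lambda_N$ is a *strong* linearization, because it has the same finite and infinite elementary divisors as $P(\lambda)$.

Let $v_j$ be a unit eigenvector of $L(\lambda)$ for $\lambda_j$, and let $q_j:=L[\xi_j']v_j$. Then $L[\zeta]v_j=\ell_j(\zeta)q_j$. As in (2.2),
$$L[\xi_j+t\xi_j']^{-1}=\frac{v_jw_j^*}{t}+O(1),\qquad w_j^*L[\xi_j]=0,\qquad w_j^*q_j=1.\tag{2.3}$$
The eigenvalue condition numbers of the pencil and their growth factors are
$$\kappa_j(L):=\|L\|\,\|w_j\|_2,\qquad \rho_j:=\frac{\kappa_j(L)}{\kappa_j},\qquad \rho(L):=\max_j\rho_j .$$

Take a generalized Schur form of $L(\lambda)$ with $\lambda_j$ in the leading position, and delete its first row and column. The *separation* $\operatorname{sep}_j(\mu)$ is the smallest singular value of the resulting pencil at $\mu$. The first right and left Schur vectors are parallel to $v_j$ and $q_j$, so
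$$\operatorname{sep}_j(\mu)=\min_{z\notin\operatorname{span}\{v_j\}}\frac{\operatorname{dist}(L(\mu)z,q_j)}{\operatorname{dist}(z,v_j)}.\tag{2.4}$$
We put $\sigma_j:=\operatorname{sep}_j(\lambda_j)/m_j>0$. This is the minimum (2.4) with $L[\xi_j]$ in place of $L(\mu)$.

### 2.3. Eigenvector error bounds from linearizations

The bounds in [8] rest on the following two properties.

- **P1.** Near each $\lambda_j$ there is a factorization $L(\mu)H(\mu)=g(\mu)\otimes P(\mu)$, where $g(\mu)$ is a nonzero vector and $H(\mu)$ has full column rank.
- **P2.** One of the $n\times n$ blocks of $H(\mu)$ equals $I_n$.

They yield (1.2) with $c(\mu)=\|g(\mu)\|_2$ [8, Theorem 4.1]. In the spirit of [5], we allow matrix-valued factors.

**Definition 2.2 (admissible linearization).** An *admissible linearization* is a linearization $L(\lambda)$ together with matrix functions $C_j(\mu)$ and $G_j(\mu)$, defined in a punctured neighborhood of each $\lambda_j$, such that
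$$C_j(\mu)L(\mu)^{-1}G_j(\mu)=P(\mu)^{-1},\qquad C_j(\mu)v_k\in\operatorname{span}\{x_k\}\quad(k=1,\dots,N).\tag{2.5}$$

The argument of [7, 8] applies to these linearizations. For a unit vector $\widetilde x$, the vector $z=L(\mu)^{-1}G_j(\mu)P(\mu)\widetilde x$ satisfies $C_j(\mu)z=\widetilde x$. Hence, by (2.4),
$$\sin\angle(x_j,\widetilde x)\le\|C_j(\mu)\|_2\operatorname{dist}(z,v_j)\le\frac{\|C_j(\mu)\|_2\|G_j(\mu)\|_2}{\operatorname{sep}_j(\mu)}\,\|P(\mu)\widetilde x\|_2.\tag{2.6}$$
The first-order constants of this bound are
$$K_j:=m_j^d\,\liminf_{\mu\to\lambda_j}\frac{\|C_j(\mu)\|_2\|G_j(\mu)\|_2}{\operatorname{sep}_j(\mu)},\qquad K(L):=\max_jK_j.\tag{2.7}$$
By Section 2.1, we always have $K_j\ge\chi_j$.

**Example 2.3.** The following bounds are instances of (2.6).

1. If P1 and P2 hold with the identity in block $i$ for every eigenvalue, take $C_j=e_i^T\otimes I_n$ and $G_j=g(\mu)\otimes I_n$. This gives [8, Theorem 4.1].
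2. For a block Kronecker linearization with parameters $\epsilon,\eta$, recalled in (6.2), take $(C_j,G_j)=(e_{\epsilon+1}^T\otimes I_n,\ e_{\eta+1}\otimes I_n)$ for $|\mu|\le1$, and $(e_1^T\otimes I_n,\ \mu^{1-d}e_1\otimes I_n)$ otherwise. This gives [8, Theorem 5.2].
3. For the Frobenius companion form, take $C_j=\Lambda_{d-1}(\mu)^*\otimes I_n/\|\Lambda_{d-1}(\mu)\|_2^2$ and $G_j=e_1\otimes I_n$. This gives the bound of [7], as stated in [8, Theorem 5.1].

## 3. An inequality for generalized eigenvalue problems

For a matrix of norm one, it is classical that an ill-conditioned eigenvalue has a small separation; see [11]. For pencils this fails, as the zero eigenvalue of $\operatorname{diag}(\varepsilon\lambda,\lambda-1)$ shows. There is, however, a restriction on the product of two separations.

**Theorem 3.1.** *Let $L(\lambda)$ be a regular pencil with $\|L\|=1$, and let $\lambda_j\neq\lambda_k$ be simple finite eigenvalues. With the notation of Section 2.2 and $s=\sin\angle(v_j,v_k)$,*
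$$s\,\kappa_k(L)\ge1\qquad\text{and}\qquad \sigma_j\sigma_k\,\kappa_j(L)\,s\le3\delta_{jk}^2.\tag{3.1}$$

*Proof.* Put $\delta=\delta_{jk}$. By (2.1),
$$L[\xi_j]=aL[\xi_k]+bL[\xi_k'],\qquad |a|\le1,\quad|b|=\delta.\tag{3.2}$$
Let $z_0=v_k-(v_j^*v_k)v_j$, so that $z_0\perp v_j$ and $\|z_0\|_2=s$. From $0=w_k^*L[\xi_k]v_j=\ell_j(\xi_k)w_k^*q_j$ we get $w_k^*q_j=0$. Therefore $w_k^*L[\xi_k']z_0=w_k^*q_k=1$, which gives the first inequality.

The vector $L[\xi_k]z_0$ is a multiple of $q_j$. So (3.2) gives $\operatorname{dist}(L[\xi_j]z_0,q_j)\le\delta\|z_0\|_2$. Thus $\sigma_j\le\delta$, and by symmetry $\sigma_k\le\delta$.

Now let $y=w_j/\|w_j\|_2$. The vector $y-\|w_j\|_2q_j$ is orthogonal to $w_j$, so it lies in the range of $L[\xi_j]$. Write
$$y=\|w_j\|_2\,q_j+L[\xi_j]z,\qquad z\perp v_j .$$
By (2.4), $\|z\|_2\le1/\sigma_j$. Define $\widehat z=\|w_j\|_2\,v_j/\ell_j(\xi_k)+az$. By (3.2),
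$$L[\xi_k]\widehat z=\|w_j\|_2\,q_j+aL[\xi_k]z=y-bL[\xi_k']z .$$
Applying (2.4) at $\lambda_k$, we get $\operatorname{dist}(\widehat z,v_k)\le(1+\delta/\sigma_j)/\sigma_k$. Consequently,
$$\frac{\|w_j\|_2\,s}{\delta}\le\|z\|_2+\operatorname{dist}(\widehat z,v_k)\le\frac1{\sigma_j}+\frac1{\sigma_k}+\frac{\delta}{\sigma_j\sigma_k}\le\frac{3\delta}{\sigma_j\sigma_k},$$
which is the second inequality. ∎

## 4. Lower bounds for polynomial eigenvalue problems

We first compare the residues on the two sides of (2.5).

**Lemma 4.1.** *Let $L(\lambda)$ be admissible with $K_j<\infty$. Then there is a matrix $C$ with $\|C\|_2=1$ and $Cv_k\in\operatorname{span}\{x_k\}$ for all $k$, such that*
$$\kappa_j\le\|Cv_j\|_2\,\|w_j\|_2\,\sigma_jK_j .$$
*In particular, $\rho_jK_j\ge\|L\|/\sigma_j$.*

*Proof.* Moving a scalar from $C_j$ to $G_j$, we may assume $\|C_j(\mu)\|_2=1$. Write $(\mu,1)=\phi\cdot(\xi_j+t\xi_j')$ with $\phi=\phi_j(\mu,1)$. Then $t\to0$ and $|\phi|\to m_j$ as $\mu\to\lambda_j$. By homogeneity, (2.5) becomes
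$$C_j(\mu)\,\big(tL[\xi_j+t\xi_j']^{-1}\big)\,\big(\phi^{d-1}G_j(\mu)\big)=tP[\xi_j+t\xi_j']^{-1}.$$
Along a sequence attaining the lower limit in (2.7), $\|\phi^{d-1}G_j(\mu)\|_2\to\sigma_jK_j$. Pass to a subsequence on which $C_j(\mu)\to C$ and $\phi^{d-1}G_j(\mu)\to G$. By (2.2) and (2.3), $Cv_jw_j^*G=x_ju_j^*$. Taking norms finishes the proof. ∎

**Theorem 4.2.** *Every admissible linearization of $P(\lambda)$ satisfies, for all $j\ne k$,*
$$K_jK_k\ge\frac{\kappa_j}{3\rho_k\delta_{jk}^2}\,\max\Big\{\theta_{jk},\frac1{\rho_k\kappa_k}\Big\}.\tag{4.1}$$
*Hence $\rho(L)\le r$ implies $K(L)\ge\max\{\chi,\Gamma_r/\sqrt3\}\ge(\chi+\Gamma_r)/3$.*

*Proof.* By Lemma 4.1 the constants $K_j,K_k$ are positive, and we may assume that they are finite. Multiplying $L(\lambda)$ and all the $G_i$ by one scalar changes no $\rho_i$ or $K_i$, so we take $\|L\|=1$.

Let $C$ be the matrix given by Lemma 4.1 at $\lambda_j$, and let $c=\|Cv_j\|_2\in(0,1]$. Applying the lemma at $\lambda_j$ and at $\lambda_k$ gives
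$$\sigma_j\kappa_j(L)\ge\frac{\kappa_j}{cK_j},\qquad \sigma_k\ge\frac1{\rho_kK_k}.$$
Moreover, $s=\operatorname{dist}(v_j,v_k)\ge\operatorname{dist}(Cv_j,x_k)=c\,\theta_{jk}$. Together with the first inequality in (3.1), this yields $s\ge c\max\{\theta_{jk},1/(\rho_k\kappa_k)\}$. Substituting these three estimates into the second inequality in (3.1) cancels $c$ and proves (4.1). The last statement follows from (1.3) and $K_j\ge\chi_j$. ∎

**Remark 4.3.** Property P2 allows the position of the identity block to depend on the eigenvalue. The second condition in (2.5) may then fail for $k\neq j$. The proof of (4.1) uses that condition only for $C_jv_j$ and $C_jv_k$. Since $v_k$ is parallel to $H(\lambda_k)x_k$, inequality (4.1) remains valid under P1 and P2 for any two eigenvalues that use the same block.

## 5. Linearizations attaining the lower bounds

In this section we assume
$$r\ge1\qquad\text{and}\qquad r\kappa_j\ge4\quad\text{for all }j.\tag{5.1}$$
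By Lemma 2.1, this holds whenever $r\ge4d$. The second condition is nearly necessary, because every pencil has $\kappa_j(L)\ge1$.

### 5.1. Construction of the linearization

We start from the classical resolvent form of $P(\lambda)$ [4]. Let
$$D[\zeta]=\operatorname{diag}(\ell_1(\zeta),\dots,\ell_N(\zeta)),\qquad X=[x_1,\dots,x_N],$$
and let $U_j$ be the $N\times n$ matrix whose $i$th row is $\phi_j(\xi_i)^{d-1}u_i^*$. Then
$$XD[\zeta]^{-1}U_j=\phi_j(\zeta)^{d-1}P[\zeta]^{-1}.\tag{5.2}$$
Indeed, both sides are homogeneous of degree $-1$, and by (2.2) their difference has no poles. At $\zeta=(\lambda,1)$ this difference is entire and vanishes at infinity, so it is zero. We also use the matrices
$$F_k:=\sum_{i\ne k}\frac{x_ie_i^T}{\ell_i(\xi_k)},\qquad\text{which satisfy}\qquad F_kD[\xi_k]=X-x_ke_k^T.\tag{5.3}$$

Our linearization will be $D$ written in orthonormal bases for two suitable inner products. Put
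$$h:=\frac1{r\Gamma_r},\qquad h_j:=\frac1{Nr(\chi_j+\Gamma_r)},\qquad b_j:=\frac{r\kappa_j}4\ge1,\qquad W_j:=\Pi_j+\frac{x_jx_j^*}{b_j}.$$
By (1.3), $\max\{r\kappa_j\theta_{jk},\kappa_j/\kappa_k\}\le\delta_{jk}^2/h^2$ for $j\ne k$. One of $\kappa_j/\kappa_k$ and $\kappa_k/\kappa_j$ is at least one, and $\|W_kx_j\|_2^2\le\theta_{jk}^2+b_k^{-2}$. Hence, for $j\ne k$,
$$Nh_j\le h\le\delta_{jk}\le2,\qquad \|W_k\|_2\le1,\qquad b_j\|W_kx_j\|_2\le\sqrt2\,\frac{\delta_{jk}^2}{h^2}.\tag{5.4}$$

Define two norms on $\mathbb C^N$ by
$$\begin{aligned}\|y\|_Y^2&:=\sum_{k=1}^N\Big(\frac{|y_k|^2}{b_k^2}+h_k^2\,\|W_kF_ky\|_2^2\Big),\\ \|z\|_Z^2&:=\|Xz\|_2^2+\|D[1,0]z\|_Y^2+\|D[0,1]z\|_Y^2.\end{aligned}\tag{5.5}$$
Both come from inner products. So there are nonsingular $N\times N$ matrices $E_Y,E_Z$ with $\|E_Yy\|_2=\|y\|_Y$ and $\|E_Zz\|_2=\|z\|_Z$. We set
$$L[\zeta]:=E_YD[\zeta]E_Z^{-1},\qquad C_j:=C:=XE_Z^{-1},\qquad G_j(\mu):=\frac{E_YU_j}{\phi_j(\mu,1)^{d-1}}.\tag{5.6}$$
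This is a strong linearization. Its vectors $v_j$ and $q_j$ are parallel to $E_Ze_j$ and $E_Ye_j$, so it is admissible by (5.2). The definition of $\|\cdot\|_Z$ gives
$$\|A\|_2,\ \|B\|_2,\ \|C\|_2\le1.\tag{5.7}$$

### 5.2. Condition numbers, separations and factors

The next three lemmas estimate the quantities that enter $\rho_j$ and $K_j$ for the linearization (5.6).

**Lemma 5.1.** *We have $\|w_j\|_2\le2b_j$, and therefore $\rho(L)\le r$.*

*Proof.* The residue in (2.3) is $E_Ze_je_j^TE_Y^{-1}$. Since $|y_j|\le b_j\|y\|_Y$ for all $y$, its norm is at most $b_j\|e_j\|_Z$. Next,
$$\|e_j\|_Y^2=\frac1{b_j^2}+\sum_{k\ne j}\frac{h_k^2\|W_kx_j\|_2^2}{\delta_{jk}^2},\tag{5.8}$$
which by (5.4) is at most $1+(N-1)/N^2\le5/4$. The entries of $D[1,0]$ and $D[0,1]$ have modulus at most one, so $\|e_j\|_Z^2\le1+5/2<4$. With (5.7), this gives $\kappa_j(L)\le4b_j=r\kappa_j$. ∎

**Lemma 5.2.** *We have $\sigma_j\ge h_j/7$.*

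*Proof.* Let $\|y\|_Y=1$, so that $|y_k|\le b_k$ and $h_k\|W_kF_ky\|_2\le1$ for every $k$. The condition $D[\xi_j]z-y\in\operatorname{span}\{e_j\}$ determines $z$ up to a multiple of $e_j$. By (2.4), it suffices to find one solution with $\|z\|_Z\le7/h_j$. We choose
$$z_i=\frac{y_i}{\ell_i(\xi_j)}\quad(i\ne j),\qquad z_j=-x_j^*F_jy,$$
and estimate $Xz$, $f:=D[\xi_j]z$ and $f':=D[\xi_j']z$ in turn.

First, $Xz=\Pi_jF_jy$, so
$$\|Xz\|_2\le\|W_jF_jy\|_2\le1/h_j.\tag{5.9}$$

Second, $f=y-y_je_j$. By (5.8) and (5.4),
$$b_j^2\|e_j\|_Y^2\le1+\frac{N-1}{N^2}\cdot\frac8{h^2}\le\frac6{h^2}.$$
Since $2h_j\le h\le2$, we obtain $\|f\|_Y\le(2+\sqrt6)/h\le2.3/h_j$.

Third, we estimate $f'$. Its entries satisfy $|f_j'|/b_j\le\|W_jF_jy\|_2\le1/h_j$ and, for $i\ne j$, $|f_i'|\le|y_i|/\delta_{ij}\le|y_i|/(2h_j)$. Hence
$$\sum_i\frac{|f_i'|^2}{b_i^2}\le\frac5{4h_j^2}.\tag{5.10}$$
It remains to bound the terms $h_k\|W_kF_kf'\|_2$. For $k=j$, (5.4) and the Cauchy–Schwarz inequality give
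$$h_j\|W_jF_jf'\|_2\le h_j\sum_{i\ne j}\frac{|y_i|}{b_i}\,\frac{b_i\|W_jx_i\|_2}{\delta_{ij}^2}\le\frac{\sqrt{2N}\,h_j}{h^2}\le\frac1{Nh_j}.$$
For $k\ne j$, apply $F_k$ to $D[\xi_k]z=\phi_j(\xi_k)f+\ell_j(\xi_k)f'$. By (5.3),
$$\ell_j(\xi_k)F_kf'=Xz-x_kz_k-\phi_j(\xi_k)\Big(F_ky-\frac{y_jx_j}{\ell_j(\xi_k)}\Big).$$
We multiply by $h_kW_k/\delta_{jk}$ and use (5.9), (5.4) and $\|W_kx_k\|_2=1/b_k$. This yields
$$h_k\|W_kF_kf'\|_2\le\frac{h_k}{\delta_{jk}h_j}+\frac{h_k}{\delta_{jk}^2}+\frac1{\delta_{jk}}+\frac{\sqrt2\,h_k}{h^2}\le\frac4{Nh_j}.$$
In the last step, the first term is at most $1/(Nh_j)$, and each of the others is at most $1/h\le1/(Nh_j)$. Together with (5.10), we get $h_j^2\|f'\|_Y^2\le5/4+16/N<3.1^2$.

Finally, one of $D[1,0]z$ and $D[0,1]z$ equals $f'$, and the other equals $f-cf'$ with $|c|\le1$. Therefore
$$h_j^2\|z\|_Z^2\le1+3.1^2+(2.3+3.1)^2<49.\qquad∎$$

**Lemma 5.3.** *We have $\|E_YU_j\|_2\le13\sqrt N/r$.*

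*Proof.* The $k$th row of $U_j$ has norm at most $\kappa_k=4b_k/r$. Put $\zeta=\xi_k+t\xi_k'$ in (5.2) and compare constant terms in $t$. By (2.1) and (2.2),
$$F_kU_j=c_0S_k+c_1x_ku_k^*,\qquad |c_0|\le1,\quad|c_1|\le d-1 .$$
Now use Lemma 2.1, together with $r\ge1$, $1/h=r\Gamma_r$ and $d\le2N/h$:
$$\|W_kF_kU_j\|_2\le\chi_k+\frac4r\Big(N\chi_k+\frac Nh+d\Big)\le12N(\chi_k+\Gamma_r)=\frac{12}{rh_k}.$$
By (5.5), $\|E_YU_j\|_2^2\le N(16+144)/r^2$, which proves the lemma. ∎

### 5.3. The optimal error bound

**Theorem 5.4.** *Let $r$ satisfy (5.1). Then (5.6) is an admissible $N\times N$ strong linearization of $P(\lambda)$ with $\rho(L)\le r$ and*
$$K_j\le91N^{3/2}(\chi_j+\Gamma_r),\qquad j=1,\dots,N.$$
*Consequently, (1.4) holds for every such $r$.*

*Proof.* Lemma 5.1 gives $\rho(L)\le r$. Since $|\phi_j(\lambda_j,1)|=m_j$, definition (2.7) gives $K_j=\|C\|_2\|E_YU_j\|_2/\sigma_j$. By (5.7) and Lemmas 5.2 and 5.3, this is at most $91\sqrt N/(rh_j)$, which is the stated bound. The lower bound in (1.4) is Theorem 4.2. ∎

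The factors in (5.6) need not have the Kronecker form required by P1 and P2. When the spectrum lies in the closed unit disc, that form can be restored as follows.

**Remark 5.5.** Suppose that $|\lambda_j|\le1$ for all $j$. Then all the $U_j$ equal one matrix $U$, and $G_j=G:=E_YU$ is constant. Moreover, $L(\lambda)^{-1}GP(\lambda)$ is a polynomial, because $u_i^*P(\lambda_i)=0$.

(a) If $CC^*$ and $G^*G$ are multiples of $I_n$, a unitary equivalence turns $C$ into $\|C\|_2\,e_1^T\otimes I_n$ and $G$ into $\|G\|_2\,e_1\otimes I_n$. The transformed pencil satisfies P1 and P2 with $g=\|C\|_2\|G\|_2\,e_1$ and $H=L^{-1}(g\otimes P)$. Its constants $\rho_j$ and $K_j$ are unchanged.

(b) In general, replace $L$, $C$ and $G$ by
$$\operatorname{diag}(L,I_n,I_n),\qquad \big[\,C\ \ (I_n-CC^*)^{1/2}\ \ 0\,\big],\qquad \begin{bmatrix}G\\0\\(\|G\|_2^2I_n-G^*G)^{1/2}\end{bmatrix}.$$
Then (2.5) and (5.7) still hold, and (a) applies. The norms $\|G\|_2$ and $\|w_j\|_2$ do not change, and $\sigma_j$ becomes $\min\{\sigma_j,1\}\ge h_j/7$. So the estimates of Theorem 5.4 hold for a linearization of size $(d+2)n$ that satisfies P1 and P2.

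## 6. Examples

Let $d\ge3$, $n\ge2$ and $\omega=e^{2\pi \mathrm i/n}$. For small $\tau>0$, define
$$p(\lambda)=(\lambda-1+\tau)^d-\tau^d,\qquad P_\tau(\lambda)=\frac1\nu\operatorname{diag}\big(p(\lambda),p(\omega\lambda),\dots,p(\omega^{n-1}\lambda)\big),\tag{6.1}$$
where $\nu$ is the sum of the moduli of the coefficients of $p$. Then $\|P_\tau\|=1$. The eigenvalues lie in the closed unit disc and form $n$ clusters, each a regular $d$-gon of radius $\tau$. The eigenvector of the $a$th cluster is $e_a$. All eigenvalues have the same condition number,
$$\kappa=\frac{\nu}{d\,\tau^{d-1}}.$$
As $\tau\to0$, we have $\nu\to2^d$ and $\chi\to(2/|1-\omega|)^d$. Thus $\kappa$ grows while the eigenvector condition numbers stay bounded.

We compare the optimum with the *block Kronecker linearizations* [3] of a multiple $Q(\lambda)$ of $P_\tau(\lambda)$. These are the pencils
$$\begin{bmatrix}M(\lambda)&L_\eta(\lambda)^T\otimes I_n\\ L_\epsilon(\lambda)\otimes I_n&0\end{bmatrix}\quad\text{with}\quad(\Lambda_\eta^T\otimes I_n)M(\Lambda_\epsilon\otimes I_n)=Q,\tag{6.2}$$
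where $\epsilon+\eta+1=d$ and $L_k(\lambda)$ is the $k\times(k+1)$ matrix with $-1$ on the diagonal and $\lambda$ on the superdiagonal. The kernel of $L_k(\lambda)$ is spanned by $\Lambda_k(\lambda)$.

**Theorem 6.1.** *Fix $d\ge3$ and $n\ge2$. There are $\tau_0,c_1,c_2>0$, depending only on $d$ and $n$, such that the following hold for $P_\tau(\lambda)$ whenever $0<\tau\le\tau_0$ and $1\le r\le\kappa$.*

1. *Every admissible linearization with $\rho(L)\le r$ has $K(L)\ge\sqrt{\kappa/(12r)}$. If $n>d$, so does every $dn\times dn$ linearization with $\rho(L)\le r$ that satisfies P1 and P2, even if the identity block depends on the eigenvalue.*
2. *Some $dn\times dn$ strong linearization satisfying P1 and P2 has $\rho(L)\le r$ and $K(L)\le c_1\sqrt{\kappa/r}$.*
3. *Every block Kronecker linearization of a nonzero multiple of $P_\tau(\lambda)$ with $\rho(L)\le r$ has $K(L)\ge c_2\,\kappa/r$, for any admissible factors $C_j,G_j$.*

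*Proof.* *Part 1.* Eigenvalues in different clusters have $\theta_{jk}=1$ and $\delta_{jk}\le2$, so (4.1) gives $K_jK_k\ge\kappa/(12r)$. If $n>d$, choose one eigenvalue from each cluster. Two of them use the same one of the $d$ blocks, and Remark 4.3 applies.

*Part 2.* For small $\tau$, condition (5.1) holds. Pairs from different clusters contribute $O(\sqrt{\kappa/r})$ to (1.3). Pairs from the same cluster contribute $1/(r\delta_{jk})=O(1/(r\tau))$, which is $O(\sqrt{\kappa/r})$ because $d\ge3$. Also $\chi=O(1)$ and $r\le\kappa$. So Theorem 5.4 gives the required estimates for (5.6). It remains to check the hypothesis of Remark 5.5(a).

Let $V_a\subset\mathbb C^N$ be the coordinate subspace of the $a$th cluster. The matrices $X$ and $W_kF_k$ map $V_a$ into $\operatorname{span}\{e_a\}$, and $D[\zeta]$ preserves $V_a$. Hence the $V_a$ are mutually orthogonal for both norms in (5.5). Since $Ue_a\in V_a$, and $e_a^TX$ vanishes on $V_b$ for $b\ne a$, the matrices $G^*G$ and $CC^*$ are diagonal.

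To compare their diagonal entries, define a permutation $\pi$ by $\lambda_{\pi(k)}=\omega^{-1}\lambda_k$. Let $Je_k=e_{\pi(k)}$, and let $\Sigma$ be the cyclic shift $e_a\mapsto e_{a+1}$ of $\mathbb C^n$. The numbers $b_k$ and $h_k$ are invariant under $\pi$. We also have $D[1,0]=I_N$ and
$$XJ=\Sigma X,\qquad W_{\pi(k)}F_{\pi(k)}J=\omega\,\Sigma W_kF_k,\qquad D[0,1]J=\omega^{-1}JD[0,1],\qquad U\Sigma=\omega^{-1}JU .$$
So $J$ is an isometry for both norms. The first and last identities then show that $CC^*$ and $G^*G$ have constant diagonals.

*Part 3.* Write $Q=\gamma\nu P_\tau$ with $\gamma\neq0$, and let $L(\lambda)=A-\lambda B$ be the pencil (6.2). Put $z(\mu)=L(\mu)^{-1}(e_{\eta+1}\otimes e_1)$. By the second block row of (6.2), the first $\epsilon+1$ blocks of $z(\mu)$ have the form $\Lambda_\epsilon(\mu)\otimes x$. Multiplying the first block row by $\Lambda_\eta(\mu)^T\otimes I_n$ gives $x=e_1/(\gamma p(\mu))$.

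We claim that there are a constant $2\times N$ matrix $\Phi$ and a scalar $a$ such that
$$\Phi z(\mu)=\frac1{p(\mu)}\begin{bmatrix}1\\ \mu+a\end{bmatrix},\qquad\|\Phi\|_2\le\|B\|_2,\qquad|a|\le d.\tag{6.3}$$
If $\epsilon\ge1$, let $\Phi$ extract the first entries of blocks $\epsilon+1$ and $\epsilon$ and multiply them by $\gamma$. Then $a=0$. We have $|\gamma|\le\|B\|_2$ because the $(1,1)$ block of $-B$ is the leading coefficient of $Q$.

If $\epsilon=0$, let $T(\lambda)=\Lambda_{d-1}(\lambda)^T\otimes I_n$. Then $T(\lambda)L(\lambda)=[\,Q(\lambda)\ \ 0\,]$. Applying this to $z(\mu)$ and using $L(\lambda)=L(\mu)-(\lambda-\mu)B$, we find
$$-T(\lambda)Bz(\mu)=\frac{p(\lambda)-p(\mu)}{(\lambda-\mu)\,p(\mu)}\,e_1 .$$
The coefficients of $\lambda^{d-1}$ and $\lambda^{d-2}$ give (6.3), with $\Phi$ consisting of two rows of $-B$ and $a=-d(1-\tau)$. This proves the claim.

Let $\lambda_j$ be a root of $p$. As $\mu\to\lambda_j$, the vector $p(\mu)z(\mu)$ tends to a multiple of $v_j$. Hence $\Phi v_j$ is parallel to $[1,\ \lambda_j+a]^T$. By (2.4) and (6.3),
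$$\frac{\|B\|_2}{\operatorname{sep}_j(\mu)}\ge\|\Phi\|_2\operatorname{dist}(z(\mu),v_j)\ge\operatorname{dist}(\Phi z(\mu),\Phi v_j)\ge\frac{|\mu-\lambda_j|}{(d+2)\,|p(\mu)|}.$$
Let $\mu\to\lambda_j$ and apply Lemma 4.1. We obtain $rK_j\ge\|L\|/\sigma_j\ge\kappa/((d+2)\nu)$, which completes the proof. ∎

By part 1, an admissible linearization of $P_\tau(\lambda)$ has an eigenvalue with condition number at least $\kappa^2/(12K(L)^2)$; the proof of this inequality does not restrict $r$. So, on this family, the bound (2.6) can stay within a constant factor of $\chi$ only if an eigenvalue condition number is squared, up to a constant.

Our last example shows that the overestimate can exceed every power of the inverse eigenvalue gap.

**Example 6.2.** Take $n=2$, $d\ge3$ and $\tau=1/d$ in (6.1). Eigenvalues in the same cluster are at least $2\tau\sin(\pi/d)\ge4/d^2$ apart, and the two clusters are at least $2-4/d\ge4/d^2$ apart. We have $\nu=((2d-1)^d\pm1)/d^d$. For a root $\lambda_j$ of $p$, we also have $|p(-\lambda_j)|\ge((2d-3)^d-1)/d^d$. Therefore
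$$\chi\le\frac{(2d-1)^d+1}{(2d-3)^d-1}\le\frac{126}{125}\cdot\frac{27}{26}\,e^2<8,\qquad \kappa\ge\frac{(2d-1)^d-1}{d^2}.$$
To first order, every eigenvector error is thus less than eight times the backward error. Yet, by (4.1), every admissible linearization with $\rho(L)\le r$, whatever its size, has
$$K(L)\ge\sqrt{\frac{\kappa}{12r}}\ge\frac{(2d-1)^{d/2}}{4d\sqrt r}.$$
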